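# A κ√n lower bound for nonmonotone kernel-based interior point methods with bounded complementarity products

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask whether step sizes that may increase the proximity function can improve the primal-dual algorithm for $P_*(\kappa)$ linear complementarity problems with kernel function $8t^2-11t+1+2t^{-p}-(5-2p)\log t$. For every fixed $p>0$ we construct problems on which both the small-update and the large-update method need $\Omega(V^{-4}\kappa\sqrt n\,L)$ iterations, where $L=\log\frac{n\mu^0}{\varepsilon}$. The step sizes are arbitrary, except that $x_is_i\le V^2\mu$ along the steps. The result holds when $L\ge C$, $\kappa\ge CV^2\log n$ and $n\ge CL^2\log^4\kappa$ for a constant $C$. For bounded $V$ it matches the known small-update upper bound. In contrast, if a known row scaling of condition number at most $1+4\kappa$ makes the matrix monotone, such step sizes give $O((1+\kappa)^{9/14}\sqrt n\,L)$ small-update iterations for $p=\frac52$.

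## 1. INTRODUCTION

Given a $P_*(\kappa)$ matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\quad s\ge0.\tag{1.1}$$

Interior point methods for this class go back to Kojima et al. [7]. Search directions based on kernel functions were developed by Peng et al. [11] and Bai et al. [3], and Lesaja and Roos [8] gave a unified analysis for (1.1). The paper [1] uses the kernel function
$$\psi(t)=8t^2-11t+1+\frac2{t^p}-(5-2p)\log t\tag{1.2}$$
with $\frac7{15}\le p\le\frac52$. With $L=\log\frac{n\mu^0}\varepsilon$, it proves the bound $O((1+2\kappa)\sqrt nL)$ for small updates and, for $p=\frac52$, the bound $O((1+2\kappa)n^{9/14}L)$ for large updates.

The factor $\kappa$ is not inherent in the problem. Ma, Végh and Vladu [9] recently gave a path-following method that reduces the duality gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ Newton steps. The algorithm of [1] leaves the step size open, so one may hope to obtain a similar gain from a better step size rule. The lower bounds of Todd and Ye [13], Deza et al. [5] and Allamigeon et al. [2] concern linear optimization and do not address this question.

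Nonmonotone rules are the natural candidates. A long step lowers some products $x_is_i$ through its second order term, and this raises the proximity function. A nonmonotone rule can let these products sink until the term $t^{-p}$ restores them as fast as they are lost. This works when $M$ becomes monotone under a known row scaling of condition number at most $1+4\kappa$: the exponent of $\kappa$ then falls from $1$ to $\frac{p+2}{2p+2}$, which is $\frac9{14}$ for $p=\frac52$ (Theorem 4.8).

Our main result, Theorem 4.7, shows that this gain is impossible for general $P_*(\kappa)$ matrices. In the parameter range (2.2), (3.4), every run with $x_is_i\le V^2\mu$ along its steps needs
$$\Omega\big(V^{-4}\kappa\sqrt n\,L\big)$$
iterations on our problems. We assume no descent, no bound on the proximity function and no lower bound on the products. The step sizes may be chosen with full knowledge of the problem. The result holds for every fixed $p>0$, so it needs neither convexity nor exponential convexity of $\psi$.

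The construction uses groups of variables with two modes. In the first mode they are driven quickly, so that long steps drain their products. In the second mode their recovery drives the next group, faster still. A feedback term keeps the amplifications from multiplying, so the whole cascade remains a $P_*(\kappa)$ problem.

Several ingredients are borrowed. The folders of Section 3 have Murty's triangular matrix [10], and they compose tent maps as in Telgarsky [12]. Bending the central path by repeated constraints, and counting the segments needed to follow a zigzag, are ideas from [5] and [2]. Limiting a gain by negative feedback is the classical principle of the feedback amplifier. Row scalings of $P_*(\kappa)$ matrices are studied in [6].

Section 2 states the algorithm. Section 3 constructs the problems and proves that their matrices belong to $P_*(\kappa)$. Section 4 counts the iterations.

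We write $xs$ for the componentwise product, $t^+=\max\{t,0\}$, and $T_h(t)=\operatorname{dist}(t,2h\mathbb Z)$ for the triangular wave of height $h$. The constants $c,C$, and those implied by $O,\Omega,\Theta$, are positive and depend only on $p$ and on the constant $A$ in (2.2). They may change between occurrences.

## 2. PRELIMINARIES

**Definition 2.1.** ([7]) For $\xi\in\mathbb R^n$ put $\pi_i=\xi_i[M\xi]_i$. The matrix $M$ belongs to $P_*(\kappa)$ if
$$\sum_i\pi_i\ge-4\kappa\sum_i\pi_i^+\qquad\text{for all }\xi.$$
It is a $P$-matrix if $\sum_i\pi_i^+>0$ for all $\xi\ne0$.

If $M$ is a $P$-matrix, then for every $q$ and $\mu>0$ there is a unique positive solution of $s=Mx+q$, $x_is_i=\mu$ for all $i$ ([4], [7]). It is called the $\mu$-center.

Let $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_i\psi(v_i)$. The search direction is the unique solution of
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v).\tag{2.1}$$

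**Generic Primal-Dual Algorithm**

```
Input: τ ≥ 1, ε > 0, 0 < θ < 1, μ = μ⁰,
       a strictly feasible (x,s) with Ψ(v) ≤ τ.
while nμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do
        solve (2.1)
        choose any α > 0 with (x + αΔx, s + αΔs) > 0
        (x,s) := (x + αΔx, s + αΔs)
```

We fix $p>0$ and $A\ge2$ and assume
$$1\le\tau\le An\theta^2,\qquad \theta\le1-1/A.\tag{2.2}$$
This covers large-update methods ($\tau=O(n)$, $\theta=\Theta(1)$), small-update methods ($\tau=O(1)$, $\theta=\Theta(1/\sqrt n)$) and the cases between them.

Put $\ell=\theta\sqrt{An}\ge1$. The $k$-th outer iteration uses $\mu_k=(1-\theta)^k\mu^0$. The number $N$ of outer iterations satisfies
$$L/(A\theta)\le N\le1+L/\theta.\tag{2.3}$$

**Definition 2.2.** A *step* is the segment between two consecutive iterates. For $V\ge1$, a run is *$V$-bounded* if $x_is_i\le V^2\mu$ for all $i$ at every point of every step, where $\mu$ is the value used in that step.

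**Lemma 2.3.** *For $p>0$ the following hold.*

(i) *The quotient $\psi'(t)/(t-1)$ is at least $16$ and is bounded on compact subsets of $(0,\infty)$.*

(ii) *$-t\psi'(t)\le Ct^{-p}$ for $t>0$, and $-t\psi'(t)\ge ct^{-p}$ for $t\le\frac12$.*

(iii) *There is an integer $D=D(p,A)$ such that $\psi(t)\le2A\theta^2$ implies $|\log t|\le(D-1)\theta/2$.*

**Proof:** Parts (i) and (ii) follow from
$$t\psi'(t)=(t-1)(16t+5)+2p(1-t^{-p}).$$
For (iii): Part (i) gives $\psi(t)\ge8(t-1)^2$, so $|t-1|\le C\theta$. Also $t\ge c$, since $\psi(t)\le 2A$ and $\psi(0+)=\infty$. □

Along a step of size $\alpha$, the arithmetic-geometric mean inequality and (2.1) give
$$v_i(\beta)\le v_i-\tfrac\beta2\psi'(v_i),\qquad0\le\beta\le\alpha.\tag{2.4}$$

**Remark 2.4.** Let $\frac7{15}\le p\le\frac52$, so that $\psi''$ is positive and decreasing. For small updates, two kinds of runs are $V$-bounded with $V=O(1)$ on every problem.

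The first kind has $\alpha\le1$ and $\Psi=O(1)$ at the iterates. The bound is then immediate from (2.4).

The second kind has
$$\alpha\le2/\psi''(\min\{1,v_{\min}\}),\tag{2.5}$$
with no condition on $\Psi$. In this case $t-\frac\beta2\psi'(t)$ is nondecreasing for $t\ge\min\{1,v_{\min}\}$. By (2.4), no $v_i$ exceeds the value that $\max\{1,v_{\max}\}$ had at the start of the outer iteration. The default step size of [1] satisfies (2.5), but (2.5) itself does not involve $\kappa$.

## 3. THE WORST-CASE PROBLEMS

A *signal* is an affine function of $x$. A *gate* with input signal $U$ and gain $g>0$ is a coordinate $j$ whose row in (1.1) is
$$s_j=x_j-gU.$$
Its output is the signal $X=x_j/g$.

A gate has *accuracy* $\nu$ at a strictly feasible point if $x_js_j\le g^2\nu^2$. The positive numbers $X$ and $X-U$ then have product at most $\nu^2$, and the smaller one is $X-U^+$. Hence
$$0\le X-U^+\le\min\{\nu,\ \nu^2/|U|\}.\tag{3.1}$$

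For a fixed $\xi\in\mathbb R^n$, a dot denotes the linear part of a signal evaluated at $\xi$. A gate has $\pi_j=g^2\dot X(\dot X-\dot U)\ge-g^2\dot U^2/4$. Projecting $\dot X$ onto the segment between $0$ and $\dot U$ gives
$$\dot X=\beta\dot U+E,\qquad0\le\beta\le1,\quad|E|\le\sqrt{\pi_j^+}\big/g.\tag{3.2}$$

A *folder* with input $F_1$, height $h$ and gain $g$ consists of $J$ gates of gain $g$. Its $j$-th gate has input $F_j-h_j$, where $h_j=2^{J-j}h$, and output $X_j$. We put $F_{j+1}=F_j-2X_j$, and the output of the folder is $F_{J+1}$. When we prescribe a *range* $\rho$, we take the least $J\ge1$ with $2^Jh\ge\rho$. Telescoping gives
$$\dot F_{J+1}^2=\dot F_1^2+\frac4{g^2}\sum_{j=1}^J\pi_j.\tag{3.3}$$

**Lemma 3.1.** *At strictly feasible points where the gates of a folder have accuracy $\nu\le h/16$, the following hold.*

(i) *$F_{J+1}\le h$.*

(ii) *If $0\le F_1\le2^Jh$, then $|F_{J+1}-T_h(F_1)|\le3\nu$.*

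(iii) *On a segment of such points with $0\le F_1\le2^Jh$, the input $F_1$ varies by less than $3h$.*

**Proof:** By (3.1),
$$F_{j+1}=h_j-|F_j-h_j|-E_j,\qquad0\le E_j\le\min\{2\nu,\ 2\nu^2/|F_j-h_j|\}.$$
This proves (i).

For (ii): Without the errors $E_j$, the output would be $T_h(F_1)$, and $|F_j-h_j|$ would be the distance $D_j$ from $F_1$ to the odd multiples of $h_j$.

For $i\ne j$ we have $D_i+D_j\ge\min\{h_i,h_j\}$. So for every $l\ge0$ at most $l+1$ indices have $D_j<2^{l-1}h$. After removing one index with the least $D_j$, the others satisfy $D_j\ge h/2$ and $\sum1/D_j\le4/h$.

Each map $t\mapsto h_j-|t-h_j|$ is $1$-Lipschitz. As long as the accumulated error is at most $3\nu\le h/4$, these other indices have $|F_j-h_j|\ge D_j/2$, and so $E_j\le4\nu^2/D_j$. By induction the accumulated error never exceeds $2\nu+16\nu^2/h\le3\nu$.

For (iii): Otherwise $F_1$ takes three consecutive multiples of $h$ on the segment. The second difference of the affine function $F_{J+1}$ at these points is $0$, while that of $T_h(F_1)$ is $\pm2h$. This contradicts (ii), since $12\nu<2h$. □

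From now on we assume, for a sufficiently large $C$, that
$$L\ge C,\qquad\kappa\ge CV^2\log n,\qquad n\ge CL^2\log^4\kappa,\qquad n\ge 2.\tag{3.4}$$

Let $C_0=C_0(p,A)\ge2$ be large enough for the estimates (4.1), (4.2) and (4.4) below. The size they require does not depend on the following constants:
$$B=\sqrt{17+2^{p+3}C_0},\quad C_1=4C_0(2B)^{p+1},\quad\Lambda=20C_1^4,\quad Q=(4\Lambda)^{1+2/p}.$$
Put
$$a=\frac{\sqrt\kappa}{25},\qquad\eta=\frac{C_0V}a,\qquad h=16Q\eta,\qquad m=\lceil\ell^{2/(p+2)}\rceil,$$
and, for $r\ge0$,
$$\zeta_r=Q^{-r},\qquad d_r=\frac{\zeta_r}{20C_1Q^{p+1}},\qquad H_r=4\Lambda d_{r+1},\qquad b_r=\frac{d_r}h.$$
Let $R$ be the largest $r$ with $d_r\ge h$. By (3.4), $1\le R=O(\log\kappa)$ and $\zeta_R=\Theta(\eta)$. For $0\le r\le R$,
$$H_r\le d_r\le\zeta_r/20,\qquad1\le b_r\le a,\qquad b_r\eta=d_{r+1}/16.\tag{3.5}$$

The LCP consists of drivers, selectors and modules.

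**Drivers.** There are $n_0$ coordinates with $s_i=x_i$. Let $Z_1$ be the sum of these $x_i$ divided by $\sqrt{n_0}$.

**Selectors.** For $k=1,\dots,N$ there is a gate of gain $a$ with input $Z_k-(1+\frac\theta8)\sqrt{n_0\mu_k}$ and output $Y_k$. We put $Z_{k+1}=Z_k-Y_k$.

**Modules.** There is one module for each $k$. We describe it in units in which $\mu_k=1$. In the original units all its heights, ranges and constant terms are multiplied by $\sqrt{\mu_k}$, which does not affect $M$.

The module starts with a folder with input $Y_k$, height $H_0$, range $\ell$ and gain $a$. Its output is denoted by $4\varphi_1$. Then come the *stages* $r=1,\dots,R$. Stage $r$ receives the *clock* $\varphi=\varphi_r$. With $d=d_r$, $b=b_r$ and $H=H_r$, its parts are as follows.

| Part | Input | Gain | Output |
|---|---|---|---|
| folder of height $h$, range $21d$ | $\varphi$ | $a$ | $o$ |
| one gate | $o-y$ | $a$ | $u/b$ |
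| $m$ gates (the *reservoir*) | $u$ | $m^{-1/2}$ | $X_1,\dots,X_m$ |
| folder of height $H$, range $3C_0V\sqrt m$ | $z:=\frac2m\sum_iX_i-u$ | $a/b$ | $f$ |
| one gate | $f+u+\varphi-11d$ | $a/\sqrt b$ | $y$ |

The next clock is $\varphi_{r+1}=(y-\varphi+11d)/4$. The occurrence of $y$ in the second row is the feedback. The definition is not circular, since the output of a gate is a multiple of its own variable $x_j$.

A stage has $O(m+\log\kappa)$ gates, and $m\le2\ell$. So a module has $O(\ell\log^2\kappa)$ gates. By (2.3) and (3.4), there are $O(L\sqrt n\log^2\kappa)\le n/2$ gates in all. We choose $n_0\ge n/2$ so that the dimension is $n$.

**Theorem 3.2.** *The resulting matrix $M$ is a $P$-matrix and belongs to $P_*(\kappa)$.*

**Proof:** Fix $\xi$ and put $P=\sum_i\pi_i^+$. Consider one stage, and let $P_r$ be its contribution to $P$.

By convexity, the reservoir satisfies $\dot z^2\le\dot u^2+4P_r$, and its $\pi_i$ sum to at least $-\dot u^2/4$. All other gains are at least $1$. Hence (3.3) gives
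$$|\dot o|\le|\dot\varphi|+2\sqrt{P_r},\qquad|\dot z|\le|\dot u|+2\sqrt{P_r},\qquad|\dot f|\le|\dot u|+4\sqrt{P_r}.$$
By the last inequality and (3.2), we can write
$$\dot f+\dot u=\beta_1\dot u+E_1,\qquad\dot u=b\beta_2(\dot o-\dot y)+E_2,\qquad\dot y=\beta_3(\dot f+\dot u+\dot\varphi)+E_3.$$
Here $\beta_1\in[0,2]$, $\beta_2,\beta_3\in[0,1]$, $|E_1|\le4\sqrt{P_r}$ and $|E_2|,|E_3|\le\sqrt{P_r}$.

The loop gain $\Gamma=b\beta_1\beta_2\beta_3$ is nonnegative, and
$$(1+\Gamma)\dot y=\Gamma\dot o+\beta_3\dot\varphi+E_4,\qquad|E_4|\le7\sqrt{P_r}.$$
Thus, however large $b$ is,
$$|\dot y|\le S_r:=|\dot\varphi|+7\sqrt{P_r}.\tag{3.6}$$

It follows that $|\dot u|\le3bS_r$, that $|\dot z|,|\dot f|\le4bS_r$, and that $|\dot f+\dot u+\dot\varphi|\le8bS_r$. The five parts of the stage therefore contribute to $\sum\pi_i$ at least $-a^2S_r^2$ times $\frac14$, $1$, $\frac94$, $4$ and $8$, respectively. For the last part we used $\pi_j\ge-(a^2/b)\,|\dot y|\,|\dot f+\dot u+\dot\varphi|$. So the stage contributes at least $-16a^2S_r^2$. Moreover, (3.6) gives
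$$\dot\varphi_{r+1}^2\le\tfrac12\dot\varphi_r^2+8P_r.\tag{3.7}$$

The drivers have $\pi_i=\xi_i^2$, so $\dot Z_1^2\le P$. The $k$-th selector satisfies
$$\dot Z_{k+1}^2+\dot Y_k^2=\dot Z_k^2+2\pi_k/a^2.$$
Hence the selectors contribute at least $-a^2P/2$, and $\sum_k\dot Y_k^2\le3P$.

By (3.3), the initial folders of the modules contribute at least $-3a^2P/4$, and the numbers $\dot\varphi_1^2$ of all modules sum to at most $P/2$. Summing (3.7) over all stages of all modules gives $\sum\dot\varphi_r^2\le17P$, and so $\sum S_r^2\le132P$. Therefore
$$\sum_i\pi_i\ge-2500a^2P=-4\kappa P.$$

If $P=0$, the same estimates show that all selectors, folders and stages have zero dotted inputs and outputs. A gate with $\dot U=0$ and $\pi_j\le0$ has $\xi_j=0$. Hence $\xi=0$. □

## 4. COMPLEXITY RESULT

Start the algorithm at the $\mu^0$-center, and consider a $V$-bounded run with finitely many steps. By (2.1) the drivers keep a common value $\bar x$, and
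$$\Delta\bar x=-\tfrac12\sqrt\mu\,\psi'(\bar x/\sqrt\mu).$$
The gates of a reservoir also stay equal to each other.

We traverse each step linearly and let a step of size $\alpha$ last for the *time* $\ell\alpha$. Fix $k$ with $D\le k\le N-D$, and use units in which $\mu_k=1$. Put
$$\omega=\sqrt{n_0}\,(\bar x-1-\theta/8),\qquad W=\sqrt{n_0}\,\theta/4.$$
During the outer iterations $k-D+1,\dots,k+D$ we have
$$C_0^{-2}\le A^{-D}\le\mu\le A^D\le C_0^2,\qquad\ell/C_0\le W\le\ell/4.\tag{4.1}$$
In this period a gate of gain $g$ has accuracy $a\eta/g$.

**Lemma 4.1.** *This period contains a sequence of consecutive steps along which $\omega$ decreases from a value in $[2W/3,W]$ to a value in $[0,W/3]$, with*
$$1/C_0\le|d\omega/dt|\le C_0\tag{4.2}$$
*and $|\varphi_1-T_{H_0}(\omega)/4|\le d_1$.*

**Proof:** Consider a point of the period with $0\le\omega\le W$. For $j<k$ we have $Z_j\le Z_1$ and $\sqrt{\mu_j}\ge1+(k-j)\theta/2$. So the input of selector $j$ is at most $-(k-j)W/2$. By (3.1) and (3.4),
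$$|Y_k-\omega|\le\eta+2\eta^2(1+\log N)/W\le d_1.$$
Lemma 3.1(ii) now gives the estimate for $\varphi_1$.

We have $H_0\le1/(20C_1)\le W/20$. By Lemma 3.1(iii), the part of $[0,W]$ that $\omega$ covers in one step has length less than $3H_0+2d_1<W/3$.

At the end of every outer iteration, $\psi(\bar x/\sqrt\mu)\le\tau/n_0\le2A\theta^2$. By Lemma 2.3(iii), the period starts with $\omega>W$ and ends with $\omega<0$. Take its first iterate with $\omega\le W/3$, and the last earlier iterate with $\omega\ge2W/3$. By the previous paragraph, both have $\omega\in[0,W]$.

The first step between them lowers $\bar x$. So in this step $\sqrt\mu<\bar x\le1+3\theta/8<\sqrt{\mu_{k-1}}$. Hence $\mu\le1$ from then on, and all the steps between the two iterates lower $\bar x$. They have $\theta/8\le\bar x/\sqrt\mu-1\le C\theta$, so Lemma 2.3(i) gives (4.2). □

We call these steps the $k$-th *passage* and denote their number by $K$. The passage lasts for at most $C_0\ell$ units of time. Different passages share no step, because their ranges of $\bar x$ are disjoint.

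The next four lemmas concern stage $r$ of module $k$ during this passage. We drop the index $r$ from $\zeta,d,H,b,\varphi$. The first lemma describes the two modes of the stage.

**Lemma 4.2.** *At every point of the passage the following hold.*

(i) *$0<u\le2d$ and $|f|\le d$. Moreover, $z$ varies by less than $3H$ in each step.*

(ii) *If $0\le\varphi\le7d$, then $|u-bT_h(\varphi)|\le d/4$.*

(iii) *If $\varphi\ge14d$, then $u\le\eta$ and $|4\varphi_{r+1}-T_H(z)|\le d_{r+1}$.*

**Proof:** For (i): Since $o\le h$ and $y>0$, we have $u\le b(h+\eta)\le2d$. Hence $0<z\le2d+2C_0V\sqrt m$, which is within the range of the second folder. This folder has accuracy $b\eta\le H/16$. Lemma 3.1 gives the claim about $z$, as well as $f\le H\le d$ and $|f-T_H(z)|\le3b\eta\le d$.

For (ii): The input of the last gate is at most $-d$. Its accuracy is $\sqrt b\,\eta$, so (3.1) gives $y\le b\eta^2/d\le\eta$. Also $|o-T_h(\varphi)|\le3\eta$. Hence $|u/b-T_h(\varphi)|\le4\eta\le h/4$.

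For (iii): The input of the last gate is at least $2d$, and $y$ exceeds it by at most $\eta$. Thus $o-y\le-d$, and $u\le b\eta^2/d\le\eta$. It follows that $|4\varphi_{r+1}-f|\le2\eta$. Finally, $2\eta+3b\eta\le d_{r+1}$ by (3.5). □

Let $w=(z^2-u^2)/4$. For each reservoir coordinate $i$ we have $w=mx_is_i=m\mu v_i^2$. Put $\varrho=-m\mu v_i\psi'(v_i)/\ell$.

Let $\delta$ denote the increment over a step, or over an initial part of a step, of duration $\delta t$. With $z,u,\varrho$ taken at the start of the step, (2.1) gives
$$z\,\delta z-u\,\delta u=2\varrho\,\delta t,\qquad\delta w=\varrho\,\delta t+\tfrac14\big((\delta z)^2-(\delta u)^2\big).\tag{4.3}$$
Since $m^{1+p/2}=\Theta(\ell)$, Lemma 2.3(ii) gives
$$\varrho\le C_0z^{-p}\ \text{ if }u\le z/2,\qquad\varrho\ge z^{-p}/C_0\ \text{ if }z\le1/C_0.\tag{4.4}$$

Call a step *high* if $z\ge3\zeta$ at one of its points.

**Lemma 4.3.** *Let $\Phi=\max\{w,\zeta^2/4\}$. Every step of the passage satisfies $\delta\Phi\le2^{p+1}C_0\zeta^{-p}\delta t$. Moreover,*
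$$\sum_{\text{high steps}}(\delta u)^2\le CV^2\ell\,\zeta^{-p}.$$

**Proof:** A step that starts with $z<\zeta/2$ ends with $z<\zeta$, so it has $\delta\Phi=0$.

Any other step has $u\le z/2$ and $|\delta z|\le z/2$, by Lemma 4.2(i) and (3.5). Then (4.3) gives
$$(\delta z)^2\le|\varrho|\,\delta t+\tfrac12|\delta z||\delta u|,$$
and so $(\delta z)^2\le2|\varrho|\delta t+\frac14(\delta u)^2$. Using (4.3) and (4.4), we get
$$\delta w\le\tfrac32\varrho^+\delta t-\tfrac3{16}(\delta u)^2\le2^{p+1}C_0\zeta^{-p}\delta t-\tfrac3{16}(\delta u)^2.$$
This proves the first claim.

A high step has $w\ge\zeta^2/4$ at both ends, so $\delta\Phi=\delta w$ for it. Now sum over the passage. Its duration is at most $C_0\ell$, and initially $\Phi\le mC_0^2V^2\le CV^2\ell$. □

A *cycle* of stage $r$ is a closed time interval in the passage that carries a piecewise linear function $\tilde\varphi$ increasing from $0$ to $\Lambda d$, with
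$$|\varphi-\tilde\varphi|\le d,\qquad\zeta_{r-1}^{-p-1}/C_1\le d\tilde\varphi/dt\le C_1\zeta_{r-1}^{-p-1}.\tag{4.5}$$
By the choice of $d$ and $\Lambda$, the function $\tilde\varphi$ reaches $20d$ within time $\zeta^{p+2}$. The whole cycle lasts for at least $C_1^2\zeta^{p+2}$.

While $15d\le\tilde\varphi\le20d$, the clock stays in $[14d,21d]$ and varies by at least $3d\ge3h$. By Lemma 3.1(iii), there is an iterate with $15d<\tilde\varphi<20d$. We denote its time by $t_*$. In particular, a step meets at most two members of a family of disjoint cycles.

A cycle is *good* if it has both of the following properties:

- $z\le3\zeta$ at some time when $d\le\tilde\varphi\le6d$;
- it meets at most $\zeta d_{r+1}/\eta^2$ steps.

**Lemma 4.4.** *In a family of disjoint cycles of stage $r$, the number of cycles that are not good is at most*
$$C\big(\eta V\sqrt{K\ell}\;\zeta^{-2-p/2}+K\eta^2\zeta^{-2}\big).$$

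**Proof:** At most $2K\eta^2/(\zeta d_{r+1})$ cycles fail the second property. This gives the second term.

Suppose that $n_1$ cycles fail the first property. In each of them consider the part with $d\le\tilde\varphi\le6d$. Every step that meets this part is high.

In this part the clock stays in $[0,7d]$ and covers $[2d,5d]$. So it crosses at least $d/h$ intervals between consecutive multiples of $h$. By Lemma 4.2(ii), $u$ changes by at least $d/2$ in each crossing. The Cauchy–Schwarz inequality and Lemma 4.3 give
$$n_1\frac{d^2}{2h}\le\sum_{\text{high steps}}|\delta u|\le\sqrt{CKV^2\ell\zeta^{-p}}.$$
Since $d=\Theta(\zeta)$ and $h=\Theta(\eta)$, this gives the first term. □

**Lemma 4.5.** *For $r<R$, every good cycle of stage $r$ contains at least $Q^{p+2}/\Lambda$ disjoint cycles of stage $r+1$.*

**Proof:** By the first property and Lemma 4.2(i), the cycle contains an iterate, no later than $t_*$, with $z\le4\zeta$ and hence $\Phi\le4\zeta^2$. By Lemma 4.3, $\Phi(t_*)\le(4+2^{p+1}C_0)\zeta^2$. Since $z^2=4w+u^2$, we obtain $z(t_*)\le B\zeta$.

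From $t_*$ to the end of the cycle, Lemma 4.2(iii) applies, so $0<u\le\eta$. Suppose that $z\le2B\zeta$ throughout this time. Since $2B\zeta\le1/C_0$, (4.3), (4.4) and the second property show that $w$ increases by at least
$$\frac{(2B\zeta)^{-p}}{C_0}(C_1^2-1)\zeta^{p+2}-\frac{\zeta d_{r+1}}4>B^2\zeta^2.$$
This contradicts $w\le z^2/4$. So there is a first time $t_2>t_*$ in the cycle with $z=2B\zeta$.

Let $t_1\in[t_*,t_2)$ be the time of the last iterate with $z\le B\zeta$. Every step that starts in $[t_1,t_2)$ starts with $\zeta\le z\le2B\zeta$. On $[t_1,t_2]$, let $\tilde z$ be the continuous function with $\tilde z(t_1)=z(t_1)$ and slope $2\varrho/z$ on each step. By (4.4),
$$\zeta^{-p-1}/C_1\le\tfrac14\,d\tilde z/dt\le C_1\zeta^{-p-1}.$$

By (4.3), each step changes $z-\tilde z$ by at most $\eta^2/\zeta$. The second property therefore gives $|z-\tilde z|\le d_{r+1}$. By Lemma 4.2(iii),
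$$|\varphi_{r+1}-T_H(\tilde z)/4|\le d_{r+1}.$$

Since $H/4=\Lambda d_{r+1}$, each complete rise of $T_H(\tilde z)$ is a cycle of stage $r+1$. The function $\tilde z$ increases by at least $\zeta\ge6H$. Hence there are at least $\zeta/(4H)\ge Q^{p+2}/\Lambda$ such rises. □

**Lemma 4.6.** *Every passage has $K\ge c\,\kappa\ell/V^4$ steps.*

**Proof:** Suppose that $K\le\sigma\ell/(V^2\eta^2)$, where $\sigma=\sigma(p,A)>0$ is small. Put
$$N_r=\frac W3\Big(\frac{Q^{p+2}}{2\Lambda}\Big)^r.$$
Since $Q^{p/2}\ge2\Lambda$, we have $N_r\ge\ell\zeta_r^{-2-p/2}/(3C_0)$. We claim that stage $r$ has at least $N_r$ disjoint cycles for $1\le r\le R$.

For $r=1$, Lemma 4.1 shows that every complete rise of $T_{H_0}(\omega)$ is a cycle. Since $W/3\ge6H_0$, there are at least $W/(12H_0)\ge N_1$ of them.

Assume the claim for some $r<R$. By Lemma 4.4, at most $C(\sqrt\sigma+\sigma)\ell\zeta_r^{-2-p/2}$ of these cycles are not good. This is at most $N_r/2$ when $\sigma$ is small, independently of $r$. Lemma 4.5 then gives the claim for $r+1$.

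A step meets at most two of the cycles of stage $R$, and $\zeta_R=\Theta(\eta)$. Hence $2K\ge N_R\ge c\ell/\eta^2$. This contradicts the assumption when $\sigma$ is small. Finally, $\eta^2=\Theta(V^2/\kappa)$. □

**Theorem 4.7.** *Fix $p>0$ and $A\ge2$. There are constants $c,C>0$ with the following property. Let $V\ge1$, and let $n,\kappa,\theta,\tau,\mu^0,\varepsilon$ satisfy (2.2) and (3.4). Then there is an $n$-dimensional LCP with a $P$-matrix in $P_*(\kappa)$ on which every $V$-bounded run from the $\mu^0$-center takes at least*
$$\frac c{V^4}\,\kappa\sqrt n\,\log\frac{n\mu^0}\varepsilon$$
*inner iterations.*

**Proof:** Take the LCP of Section 3, whose matrix has the stated properties by Theorem 3.2. By (2.3) and (3.4), there are at least $N/2\ge L/(2A\theta)$ passages. They share no step. By Lemma 4.6, each has at least $c\kappa\theta\sqrt n/V^4$ steps. □

The next theorem shows that, for small updates, no such example exists among monotone problems whose rows have been scaled by factors between $1$ and $1+4\kappa$. Its proof is a weighted version of the analysis in [1].

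**Theorem 4.8.** *Let $\frac7{15}\le p\le\frac52$ and $\gamma=\frac{p+2}{2p+2}$, and assume (2.2) and $L\ge1$. Suppose we are given weights $1\le\lambda_i\le1+4\kappa$ with $\sum_i\lambda_i\xi_i[M\xi]_i\ge0$ for all $\xi$. Then there are step sizes satisfying (2.5) for which the number of inner iterations is*
$$O\Big(\big((1+\kappa)n\theta^2\big)^\gamma\,L/\theta\Big).$$

**Proof:** Put
$$\Psi_\lambda=\sum_i\lambda_i\psi(v_i),\qquad G^2=\tfrac14\sum_i\lambda_i\psi'(v_i)^2.$$
Since $\psi'^2\ge32\psi$ ([1, Lemma 3.2]), we have $G^2\ge8\Psi_\lambda\ge8$ at the start of every step.

The vectors $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=-\nabla\Psi(v)$ and $\sum_i\lambda_i[d_x]_i[d_s]_i\ge0$. Hence
$$\sum_i\lambda_i\big([d_x]_i^2+[d_s]_i^2\big)\le4G^2.$$
Also $|\psi'(v_i)|\le2G$, so $\min\{1,v_{\min}\}\ge v_0:=cG^{-1/(p+1)}$.

Take $\alpha=c_0G^{-2\gamma}$, with a constant $c_0$ so small that $2\alpha G\le v_0/2$ and $\alpha\psi''(v_0/2)\le1$. This step is feasible and satisfies (2.5).

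By [1, Lemma 3.1], $\psi(\sqrt{t_1t_2})\le\frac12(\psi(t_1)+\psi(t_2))$. Together with Taylor's theorem, this shows that the step changes $\Psi_\lambda$ by at most
$$-2\alpha G^2+\alpha^2\psi''(v_0/2)G^2\le-\alpha G^2\le-c_0\Psi_\lambda^{1-\gamma}.$$
So $\Psi_\lambda^\gamma$ decreases by at least $c_0\gamma$ in each step.

After a barrier update, $\Psi=O(n\theta^2+\tau)$ by [1, Theorem 3.7], and thus $\Psi_\lambda=O((1+\kappa)n\theta^2)$. The result follows from (2.3). □

**Remark 4.9.** Let $\frac7{15}\le p\le\frac52$, and assume (3.4).

*Small updates.* Let $V$ be a sufficiently large constant. By Theorem 4.7, Remark 2.4 and [1, Theorem 4.11], the worst-case iteration count under the best $V$-bounded step sizes is
$$\Theta\Big((1+2\kappa)\sqrt n\log\frac{n\mu^0}\varepsilon\Big).$$
So the default step size of [1] is optimal in this class up to a constant factor. On the subclass in Theorem 4.8, $V$-bounded step sizes achieve $O((1+\kappa)^{9/14}\sqrt nL)$ for $p=\frac52$.

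*Large updates.* On our problems (2.4) is an equality for the drivers. Under (2.5), induction therefore shows that no $v_i$ exceeds the drivers' value, which is $O(1)$ by Lemma 2.3(iii). Every rule satisfying (2.5), monotone or not, thus needs $\Omega(\kappa\sqrt nL)$ iterations. For $p=\frac52$, a factor $n^{1/7}$ remains between this and the upper bound of [1].

*Bounded duality gap.* A run with $x^Ts=O(n\mu)$ along its steps has $V^2=O(n)$. With $L$ constant and $n=\Theta(\log^4\kappa)$, it needs $\Omega(\kappa/\log^6\kappa)$ iterations. In this dimension the method of [9] reduces the gap by a constant factor in $\sqrt\kappa\,(\log\kappa)^{O(1)}$ steps. We do not know whether a lower bound nearly linear in $\kappa$ holds with no upper bound on the products.
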